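# The Number of Ordinally Non-Dominated Path Vectors in Random Grid Graphs

Claude

*Autonomous unpublished manuscript*

### Abstract

We count the ordinally non-dominated path vectors between opposite corners of an acyclic $aN\times bN$ grid whose arcs independently draw one of $K\ge 3$ ordinal levels from a fixed distribution with full support. For fixed $a$, $b$ and $K$, we show that this number divided by $N^{K-2}$ converges almost surely, and we identify the limit as a surface integral over a convex limit shape. On square grids, the limit is positive exactly when the probability of the best level is below the threshold of oriented percolation, as it is for uniform levels. Whenever the limit is positive, a positive proportion of the non-dominated vectors is optimal for some increasing numerical scoring of the levels, and a positive proportion is optimal for none.

*Keywords: Networks, Ordinal shortest path problem, Non-dominance, Random grids, First-passage percolation*

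## 1 Introduction

In the ordinal shortest path problem of Schäfer, Dietz, Fröhlich, Ruzika and Figueira [SDF+], every arc carries one of $K$ qualitative levels, and paths are compared through their sorted vectors of levels. The authors bound the number of such vectors by $\mathcal O(n^K)$ in a graph with $n$ nodes. They expect far fewer to be non-dominated, and they test their algorithm on acyclic grids with random levels. We ask how large the non-dominated set of these instances actually is.

For fixed $K\ge3$ and independent, identically distributed levels with full support, we prove that the $aN\times bN$ grid almost surely has $(\Lambda+o(1))N^{K-2}$ non-dominated vectors, where
$$\Lambda=\int_{\partial B}\min_j \nu_j\;d\mathcal H .$$
Here $B\subseteq\mathbb R^{K-1}$ is a deterministic convex set, $\nu$ is its inner unit normal, and $\mathcal H$ is surface measure. For uniform levels, $\Lambda>0$. The set $B$ locates the non-dominated vectors only up to an error $o(N)$, so by itself it yields just an upper bound on their number. The main work is to show that this bound is attained.

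In [KSS], ordinal problems are rewritten as multiobjective problems with counting objectives, and we use this reformulation. In [BV], [MO] and [BGRR], the expected number of Pareto optima is bounded from above or below. Those bounds require coefficients with densities and do not apply to a finite scale.

The closest work concerns first- and last-passage percolation. In [DKN+], the authors show that finitely many weight values typically produce exponentially many optimal directed paths. This does not count vectors, since many paths can share one. In [Ba], the time constant is written as a minimum over limiting empirical measures of paths, and $B$ is a directed, finite-dimensional analogue of that set of measures. In [KRS], atoms of the weight distribution are shown to create a dense set of singularities of the undirected time constant under weight shifts. The facets in our Theorem 5.4 arise by the same mechanism. In [Ja], undirected geodesics are shown, under mild assumptions, to cross every valid local pattern linearly often. We need a related statement for nearly optimal directed paths. We prove it with the modification method of [BK] and a penalized optimum, a device related to that of [AV]. To our knowledge, no limit theorem for the number of non-dominated vectors in a random grid was known.

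Section 2 fixes the model, and Section 3 constructs the limit shape. In Section 4, we show that nearly optimal paths admit many local exchanges. Section 5 contains the limit theorem and its consequences. In Section 6, we treat the two families of test instances of [SDF+], and Section 7 closes with open questions.

## 2 Preliminaries on Randomly Weighted Grid Graphs

Fix integers $a,b\ge1$ and $K\ge3$, and put $d=K-1$. The levels are $1\prec\dots\prec K$, with level $1$ the best. Every node of $\mathbb Z^2_{\ge0}$ has an arc to its right neighbor and an arc to its upper neighbor. The arcs receive independent levels $f(e)$ with $\mathbb P(f(e)=k)=p_k>0$.

The graph $G_N$ is the rectangle with corners $s=(0,0)$ and $t=(aN,bN)$. All its $s$-$t$-paths have $\ell=(a+b)N$ arcs. We write $e_j$ for the unit vectors of $\mathbb R^d$ and $\mathbf 1$ for their sum. Inequalities between vectors are componentwise.

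**Definition 2.1 (Tail vector).** For a path or a list of levels $P$, let $z(P)\in\mathbb Z^d$ be the vector whose $j$-th entry counts the levels greater than $j$ in $P$. We put
$$Z_N=\{z(P):P\text{ is an $s$-$t$-path in }G_N\},\qquad U_N=Z_N+\mathbb Z^d_{\ge0},$$
and denote the set of minimal elements of $Z_N$ by $Y_N$.

For paths of equal length, $P$ ordinally dominates $Q$ in the sense of [SDF+] if $\operatorname{sort}(f(P))\le\operatorname{sort}(f(Q))$. The $i$-th largest level of $P$ exceeds $j$ exactly when $z_j(P)\ge i$. Hence dominance means $z(P)\le z(Q)$, and $Y_N$ is in bijection with the set of ordinally non-dominated path vectors.

With $F_j=\{y\in U_N: y-e_j\notin U_N\}$, we have
$$Y_N=F_1\cap\dots\cap F_d. \tag{1}$$
A line parallel to $e_j$ contains at most one point of $F_j$. In particular, $|Y_N|\le(\ell+1)^{K-2}$ for every assignment of levels.

**Definition 2.2 (Scores).** A vector $w\in\mathbb R^d_{\ge0}$ gives level $k$ the cost $w_1+\dots+w_{k-1}$, so that a path $P$ costs $\langle w,z(P)\rangle$. Let $T_w(x,y)$ be the least cost of an $x$-$y$-path, and let $T_N(w)=T_w(s,t)$. A vector in $Y_N$ is *supported* if it minimizes $\langle w,\cdot\rangle$ over $Z_N$ for some $w\in\mathbb R^d_{>0}$. It is *unsupported* if it does so for no nonzero $w\ge0$.

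The $i$-th *layer* consists of the arcs whose head has coordinate sum $i$. An $s$-$t$-path uses one arc of each of the first $\ell$ layers, and different layers are independent. We use the following inequality [Mc]. If a function $X$ of these layers changes by at most $\beta$ when one layer is altered, then
$$\mathbb P(X\ge \mathbb EX+\delta\ell),\ \ \mathbb P(X\le \mathbb EX-\delta\ell)\ \le\ \exp(-2\delta^2\ell/\beta^2). \tag{2}$$

## 3 Problem Formulation

Our problem is to determine $|Y_N|$ asymptotically. We first describe $Z_N$ on the scale $N$.

The function $x\mapsto\mathbb E\,T_w(0,x)$ is subadditive. Therefore the limit
$$\tau_w(x)=\lim_{n\to\infty}\frac{\mathbb E\,T_w(0,nx)}n=\inf_{n\ge1}\frac{\mathbb E\,T_w(0,nx)}n$$
exists, and it is subadditive and homogeneous in $x$.

**Definition 3.1 (Limit shape).** Let $\mu(w)=\tau_w(a,b)$. The *limit shape* is the closed convex set
$$B=\{y\in\mathbb R^d:\langle w,y\rangle\ge\mu(w)\text{ for all }w\ge0\}.$$

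**Lemma 3.2 (Convergence to the limit shape).** Almost surely, $T_N(w)/N\to\mu(w)$ for all $w\ge0$, and for every $\delta>0$ and all large $N$,
$$B+\delta\mathbf 1\ \subseteq\ Z_N/N+\mathbb R^d_{\ge0}\ \subseteq\ B-\delta\mathbf 1 .$$
Moreover, $B=(B\cap[0,a+b]^d)+\mathbb R^d_{\ge0}$ and $\min_{y\in B}\langle w,y\rangle=\mu(w)$.

*Proof.* By (2) and the Borel–Cantelli lemma, $T_N(w)/N\to\mu(w)$ almost surely for all rational $w$. The functions $T_N/N$ and $\mathbb ET_N/N$ have a common Lipschitz constant. Thus both converge to $\mu$ uniformly on the simplex $\{w\ge0:\sum_jw_j=1\}$. This gives the second inclusion.

Choose $L$ with $\mathbb ET_L/L\le\mu+\delta/3$ on the simplex. A *rule* $\Pi$ selects a corner-to-corner path in $G_L$ as a function of the levels. Let $H$ be the convex hull of the finitely many vectors $\mathbb E z(\Pi)/L$. Then $\min_H\langle w,\cdot\rangle=\mathbb ET_L(w)/L\ge\mu(w)$. By separation,
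$$H\subseteq B\cap[0,a+b]^d\qquad\text{and}\qquad B+\tfrac\delta3\mathbf 1\subseteq H+\mathbb R^d_{\ge0}.$$
Letting $\delta\to0$ and using compactness proves the last sentence of the lemma.

Given a point of $H$, write it as a convex combination of rules. Apply each rule in the corresponding proportion of the $\lfloor N/L\rfloor$ copies of $G_L$ along the diagonal of $G_N$, and complete the path arbitrarily. By the strong law of large numbers, the resulting vectors $z(P)/N$ converge to the given point. Doing this for a finite $\delta/3$-net of $H$ gives the first inclusion. ∎

**Definition 3.3 (Non-degeneracy).** The model is *non-degenerate* if $\mu(e_1)>0$, that is, if the least number of arcs of level greater than $1$ on an $s$-$t$-path grows linearly in $N$.

Every path satisfies $w_1z_1(P)\le\langle w,z(P)\rangle\le\|w\|_1z_1(P)$. So in a non-degenerate model, $\mu(w)>0$ for all $w\in\mathbb R^d_{>0}$. In a degenerate model, $\mu\equiv0$ and $B=\mathbb R^d_{\ge0}$. Theorem 6.2 gives a criterion in terms of $p_1$.

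## 4 Local Exchanges

Throughout this section, the model is non-degenerate. Until Theorem 4.5, we fix $w\in\mathbb R^d_{>0}$ with $\sum_jw_j=1$ and write $c(P)=\langle w,z(P)\rangle$ and $\mu=\mu(w)$. Arc costs then lie in $[0,1]$. Level $1$ costs $0$, and level $K$ costs $1$.

**Definition 4.1 (Switch).** Let $v\in\mathbb Z^d\setminus\{0\}$. A *$v$-switch* of a path is a subpath $Q$ with $2\|v\|_1+1$ arcs for which some path $Q'$ with the same ends satisfies $z(Q')-z(Q)=\pm v$.

**Example 4.2.** Let $K=3$, and suppose that the two ways around a unit square carry the levels $(1,3)$ and $(2,2)$. Their tail vectors are $(1,1)$ and $(2,0)$. Any five consecutive arcs of a path that include one of these two ways form a $(1,-1)$-switch.

We show that every nearly optimal path has linearly many switches. First, we find places where a switch can be inserted.

A *window of length $D$* is a set of layers $(i-1)D+1,\dots,iD$ with $iD\le\ell$. A *turn* of a path is a node at which it changes direction. A window is *$A$-good* for $P$ if a turn splits the part of $P$ in the window into two pieces that each cost at least $A$.

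**Lemma 4.3 (Good windows).** For every $A>0$, there are $D\in\mathbb N$ and $\delta,\gamma>0$ such that the following holds with probability tending to $1$. Every $s$-$t$-path with $c(P)\le\mu N+\delta\ell$ has at least $\gamma N$ windows of length $D$ that are $A$-good.

*Proof.* The function $\tau_w$ extends to a convex homogeneous function on $\mathbb Q^2_{\ge0}$. As $a,b>0$, there is a linear function $\varphi$ with $\varphi(a,b)=\mu$ and
$$\varphi(x)\le\tau_w(x)\le\mathbb ET_w(0,x)\qquad\text{for all }x\in\mathbb Z^2_{\ge0}.$$
Let $g$ be the mean cost of an arc, and let $S_n,S_n'$ be the costs of the two rows of an $n\times1$ rectangle. Then
$$\varphi(n,1)\le1+\mathbb E\min(S_n,S_n')=1+ng-\tfrac12\mathbb E|S_n-S_n'|.$$
The last expectation tends to infinity, so $\varphi(1,0)<g$. In the same way, $\varphi(0,1)<g$. Put
$$\kappa=g-\max\{\varphi(1,0),\varphi(0,1)\}>0,\qquad m=\mu/(a+b)>0 .$$
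Choose $\delta$ with $\delta+2\delta/\kappa\le m/4$. Then choose an integer $L\ge4A/m$ with $\log(L+1)\le\delta^2L$.

Cut each path into *blocks* of $L$ arcs and a remainder of fewer than $L$ arcs. There are at most $(L+1)^{\ell/L}\le e^{\delta^2\ell}$ possible sequences $s=x_0,x_1,\dots,t$ of cut points. Apply (2) to $\sum_iT_w(x_{i-1},x_i)$ for each sequence. With probability at least $1-e^{-\delta^2\ell}$, all paths satisfy
$$c(P)\ge m\ell+\kappa L\,n_0(P)-\delta\ell, \tag{3}$$
where $n_0(P)$ is the number of straight blocks of $P$.

Assume (3), and let $c(P)\le\mu N+\delta\ell=(m+\delta)\ell$. The straight blocks then contain at most $2\delta\ell/\kappa$ arcs. The blocks of cost less than $A$ cost at most $m\ell/4$ in total. Call all other blocks *active*. Since $c(P)\ge(m-\delta)\ell$, the active blocks cost at least $m\ell/2-L$, so there are at least $m\ell/(2L)-1$ of them.

Let $D=\lceil8/m\rceil L$. The windows with at most two active blocks contain at most $2\ell/D\le m\ell/(4L)$ active blocks altogether. Hence at least $m\ell/(4D)-2$ windows contain three or more. A turn inside the second active block shows that such a window is $A$-good. ∎

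**Lemma 4.4 (Many switches).** For every $v\in\mathbb Z^d\setminus\{0\}$, there is $\varepsilon>0$ such that almost surely, for all large $N$, every $s$-$t$-path with $c(P)\le(\mu+\varepsilon)N$ has at least $\varepsilon N$ arc-disjoint $v$-switches.

*Proof.* Put $M=\|v\|_1$ and $r=2M+1$. Take $D,\delta,\gamma$ from Lemma 4.3 with $A=7M+1$.

*1) A penalized optimum.* Let $\sigma(P)$ be the number of $v$-switches of $P$, and put
$$C(P)=c(P)+\lambda\sigma(P),\qquad\lambda=\min\Big\{\frac\delta2,\frac1{4(D+r)}\Big\}.$$
Whether a subpath is a switch depends only on the subpath and on the levels in its layers. Thus, changing a path and the levels inside one window changes the penalty $\lambda\sigma$ by at most $1/4$.

Let $\pi=\pi(f)$ be the first minimizer of $C$ in a fixed ordering of the paths. Then $c(\pi)\le T_N(w)+\delta\ell/2$. By Lemmas 3.2 and 4.3, for large $N$,
$$\sum_{W}\mathbb P(\text{the window $W$ is $A$-good for }\pi)\ge\gamma N/2. \tag{4}$$

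*2) Inserting a ladder.* Raising a level from $j$ to $j+1$ adds $e_j$ to the tail vector. So there are two lists $\alpha,\beta$ of $M$ levels each with $z(\alpha)-z(\beta)=v$. Let $c_0=\min\{c(\alpha),c(\beta)\}\le M$. The *ladder* is a $2M\times1$ rectangle with the following levels:

- The bottom row carries $\alpha$, followed by $M$ arcs of level $1$.
- The top row carries $M$ arcs of level $1$, followed by $\beta$.
- The two outer vertical arcs have level $1$, and the inner ones have level $K$.

Its two boundary paths have tail vectors $z(\alpha)$ and $z(\beta)$, so each is a $v$-switch of any path that contains it.

Suppose that $W$ is $A$-good for $\pi$. Write the part of $\pi$ in $W$ as $\pi_1\pi_2\pi_3$, where $\pi_2$ consists of the $2M$ arcs before and the $2M$ arcs after the turn. Then $c(\pi_1),c(\pi_3)\ge5M+1$. Let $\pi_2$ run from $x$ to $y$. It uses both directions, so after exchanging the axes if necessary, $x':=x+(2M,1)\le y$.

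Let $\Gamma$ be the rectangle spanned by the ends of $\pi_1\pi_2\pi_3$. We define new levels $f'$ that agree with $f$ outside $\Gamma$. Place the ladder between $x$ and $x'$. Give level $1$ to $\pi_1$, to $\pi_3$, and to one $x'$-$y$-path. Give level $K$ to all other arcs of $\Gamma$. We write $c'$ and $C'$ for the costs under $f'$.

*Claim.* A path from a node of $\pi_1$ to a node of $\pi_3$ that contains neither boundary path of the ladder has $c'$-cost at least $c_0+1$.

To see this, take $x$ as the origin. The path stays in $\Gamma$, and every arc of $\Gamma$ with a level other than $K$ lies in the ladder or in one of the quadrants $\{u\le x\}$ and $\{u\ge x'\}$. The path has one horizontal arc in each of the $2M$ columns of the ladder. If the $M$-th of these has height at most $0$, then each of the first $M$ lies in the bottom row or has level $K$. Together they cost at least $c(\alpha)$. Otherwise, the last $M$ have height at least $1$ and cost at least $c(\beta)$. So the horizontal arcs cost at least $c_0$.

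Suppose that the path has no vertical arc of level $K$. Then it climbs from height $0$ to height $1$ along an outer vertical arc of the ladder. If this is the left one, it must continue along the whole top row. If it is the right one, it must have arrived along the whole bottom row. Both cases are excluded, which proves the claim.

*3) The new optimum uses the ladder.* Obtain $\pi'$ from $\pi$ by replacing $\pi_2$ with the cheaper boundary path, followed by the chosen $x'$-$y$-path. Then
$$C'(\pi')\le C(\pi)-c(\pi_1)-c(\pi_3)+M+\tfrac14 .$$
Every arc that has become cheaper lies on $\pi_1$, on $\pi_3$, or in one of the $4M$ layers of $\pi_2$. Hence a path $P$ that has no node in common with $\pi_1$ satisfies
$$C'(P)\ge C(P)-c(\pi_3)-4M-\tfrac14\ge C(\pi)-c(\pi_3)-4M-\tfrac14>C'(\pi').$$
The same holds with $\pi_1$ and $\pi_3$ exchanged. So $\pi(f')$ meets both $\pi_1$ and $\pi_3$.

If $\pi(f')$ contained no boundary path of the ladder, we could reroute it along $\pi'$ between these meeting points. By the claim, this would lower its cost by at least $1$, while raising its penalty by at most $1/4$. This contradicts its optimality. Therefore $\pi(f')$ has a switch inside $W$.

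*4) Comparing probabilities.* Fix $W$. Given $f'$, the rectangle $\Gamma$ has sides of length at most $D$ and meets the part of $\pi(f')$ in $W$. So the number of possible rectangles, and hence of preimages $f$, is bounded in terms of $D$ and $K$. Moreover, $\mathbb P(f')\ge(\min_kp_k)^{2(D+1)^2}\,\mathbb P(f)$. Thus there is $\theta>0$, independent of $N$ and $W$, with
$$\mathbb P(\pi\text{ has a switch inside }W)\ge\theta\,\mathbb P(W\text{ is $A$-good for }\pi).$$
By (4), $\mathbb E\sigma(\pi)\ge2\xi N$ with $\xi=\theta\gamma/4$. Since $\mathbb Ec(\pi)\ge\mathbb ET_N(w)\ge\mu N$, we get $\mathbb EC(\pi)\ge(\mu+2\lambda\xi)N$.

Altering one layer changes $\min_PC(P)$ by at most $1+\lambda r$. By (2), almost surely for all large $N$, every path has $C(P)\ge(\mu+\lambda\xi)N$. Every path with $c(P)\le(\mu+\lambda\xi/2)N$ then has at least $\xi N/2$ switches. Switches whose first layers are congruent modulo $r$ are arc-disjoint, so at least $\xi N/(2r)$ of them are pairwise arc-disjoint. ∎

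**Theorem 4.5 (Progressions).** In a non-degenerate model, the following holds almost surely. For all $w\in\mathbb R^d_{>0}$ and $v\in\mathbb Z^d\setminus\{0\}$, there is $\varepsilon>0$ such that, for all large $N$, every $y\in Z_N$ with $\langle w,y\rangle\le(\mu(w)+\varepsilon)N$ belongs to an arithmetic progression in $Z_N$ with difference $v$ and at least $\varepsilon N+1$ terms. The same holds with $U_N$ in place of $Z_N$.

*Proof.* Fix $w$ and $v$, and apply Lemma 4.4, after scaling $w$, to a path with tail vector $y$. Arc-disjoint switches can be exchanged independently. If $k_+$ of them add $v$ and the other $k_-$ subtract $v$, then $y+kv\in Z_N$ for $-k_-\le k\le k_+$. A point of $U_N$ lies above a point of $Z_N$ of no greater cost, so the statement for $U_N$ follows by translation.

If $\varepsilon$ works for $w$, then $\varepsilon/2$ works on a deterministic neighborhood of $w$, because $\mu$ is continuous and $Z_N/N$ is uniformly bounded. Countably many such neighborhoods cover $\mathbb R^d_{>0}$, and there are countably many $v$. Hence one null set suffices. ∎

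## 5 Counting the Non-Dominated Vectors

We work on the almost sure event of Lemma 3.2 and, if the model is non-degenerate, on that of Theorem 4.5. Let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$.

**Lemma 5.1 (Local count).** Let $x\in\partial B$ have a unique inner unit normal $\nu$. Then both the lower and the upper limit, as $N\to\infty$, of
$$\frac{|\{y\in Y_N:\|y/N-x\|_2\le\rho\}|}{\omega(\rho N)^{d-1}}$$
tend to $\min_j\nu_j$ as $\rho\to0$.

*Proof.* We have $\nu\ge0$ and $\langle\nu,x\rangle=\mu(\nu)$. Choose $j$ with $\nu_j$ minimal. Let $\Omega$ be the ball with center $Nx$ and radius $\rho N$, and put $h(y)=\langle\nu,y/N-x\rangle$. We fix a small $\eta>0$, then take $\rho$ small, and finally take $N$ large. Implied constants depend only on $\nu$ and $d$.

*1) Counting $F_j$.* Since the normal is unique, $B$ contains every point $x'$ with $\|x'-x\|_2\le2\rho$ and $\langle\nu,x'-x\rangle\ge\eta\rho/2$. By Lemma 3.2, the lattice points $y\in\Omega$ therefore satisfy
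$$h(y)\ge\eta\rho\ \Rightarrow\ y-e_j\in U_N,\qquad h(y)\le-\eta\rho\ \Rightarrow\ y\notin U_N .$$
So $F_j\cap\Omega$ lies in the slab $|h|<\eta\rho$. The projection of the disc $\Omega\cap\{h=0\}$ along $e_j$ has volume $\nu_j\omega(\rho N)^{d-1}$, and this projection is injective on $F_j$. This proves the upper bound in
$$|F_j\cap\Omega|=(\nu_j\omega+\mathcal O(\eta))(\rho N)^{d-1}. \tag{5}$$
If $\nu_j=0$, the lemma now follows from (1).

Let $\nu_j>0$. A lattice line parallel to $e_j$ that meets the concentric disc of radius $(1-3\eta/\nu_j)\rho N$ has lattice points in $\Omega$ on both sides of the slab. It thus contains a point of $F_j\cap\Omega$, which proves the lower bound in (5).

*2) Almost all of these points are non-dominated.* An orthant has no boundary point with a unique and strictly positive normal, so the model is non-degenerate. Let $i\ne j$ and $v=e_i-e_j$. Take $\varepsilon$ from Theorem 4.5 for $\nu$ and $v$. We may assume $2\rho<\varepsilon$.

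Call a point $u\in(F_j\setminus F_i)\cap\Omega$ *exceptional*. For such a point, $y=u-e_i$ lies in $U_N$ and has $h(y)\le\rho$, whereas $y+v=u-e_j\notin U_N$. The progression through $y$ must therefore end at $y$, and so
$$u-e_i-kv\in U_N\qquad\text{for all integers }0\le k\le\varepsilon N. \tag{6}$$

Suppose first that $\nu_i>\nu_j$. We may assume $3\rho<\varepsilon(\nu_i-\nu_j)$. Then $k=\lfloor\varepsilon N\rfloor$ in (6) gives a point of $U_N$ with $h<-\rho$, contrary to Lemma 3.2. So there is no exceptional point.

Suppose now that $\nu_i=\nu_j$. If $u$ and $u'=u-kv$ with $k\ge1$ were both exceptional, then $k\le2\rho N$, and (6) would give
$$u'-e_j=u-e_i-(k-1)v\in U_N,$$
contrary to $u'\in F_j$. Hence the sets $\{u+kv:k\in\mathbb Z,\ 0\le k\le\rho N\}$ are disjoint for different exceptional $u$. As $\langle\nu,v\rangle=0$, they lie in the slab, within distance $3\rho N$ of $Nx$. This region contains $\mathcal O(\eta(\rho N)^d)$ lattice points, so there are $\mathcal O(\eta(\rho N)^{d-1})$ exceptional points.

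By (1), the estimate (5) thus also holds for $Y_N\cap\Omega$. Since $\eta$ was arbitrary, the lemma follows. ∎

**Theorem 5.2 (Number of ordinally non-dominated path vectors).** Let $K\ge3$, $a,b\ge1$ and $p_1,\dots,p_K>0$ be fixed. Let $\mathcal H$ be the surface measure and $\nu$ the inner unit normal on $\partial B$. Then almost surely
$$\lim_{N\to\infty}\frac{|Y_N|}{N^{K-2}}=\Lambda:=\int_{\partial B}\min_j\nu_j\,d\mathcal H<\infty.$$
More precisely, the measures $m_N=N^{-(K-2)}\sum_{y\in Y_N}\delta_{y/N}$ converge weakly to $(\min_j\nu_j)\,\mathcal H$.

*Proof.* The measures $m_N$ are carried by $[0,a+b]^d$ and have bounded mass. It suffices to identify an arbitrary subsequential limit $m_\infty$.

For every $\delta>0$ and large $N$, Lemma 3.2 shows that $Y_N/N$ lies in $B-\delta\mathbf 1$ and misses $B+2\delta\mathbf 1$. So $m_\infty$ is carried by $\partial B$. By (1), a ball of radius $\rho N$ contains at most $(2\rho N+1)^{d-1}$ points of $Y_N$. Thus $m_\infty$ gives every open ball of radius $\rho$ a mass of at most $(2\rho)^{d-1}$, and it is absolutely continuous with respect to $\mathcal H$.

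As $B$ is convex with nonempty interior, $\mathcal H$-almost every $x\in\partial B$ has a unique normal, and the ball of radius $\rho$ around it has $\mathcal H$-measure $(1+o(1))\omega\rho^{d-1}$. Apply Lemma 5.1 along radii whose spheres are $m_\infty$-null. The differentiation theorem for Radon measures then gives $dm_\infty/d\mathcal H=\min_j\nu_j$ almost everywhere. ∎

For three levels, the count is determined up to $o(N)$ by three ordinary shortest path problems, with level costs $(0,1,2)$, $(0,1,1)$ and $(0,0,1)$.

**Corollary 5.3 (Three levels).** If $K=3$, then $\Lambda=\mu(1,1)-\mu(1,0)-\mu(0,1)$. Hence, almost surely,
$$|Y_N|=T_N(1,1)-T_N(1,0)-T_N(0,1)+o(N).$$

*Proof.* The curve $\partial B$ runs from a vertical ray at $y_1=\mu(1,0)$ to a horizontal ray at $y_2=\mu(0,1)$. Split it at a minimizer $y^*$ of $y_1+y_2$. On the first part, $\nu_2\le\nu_1$ and $\nu_2\,d\mathcal H=|dy_1|$, so this part contributes $y_1^*-\mu(1,0)$. Likewise, the second part contributes $y_2^*-\mu(0,1)$. Finally, $y^*_1+y^*_2=\mu(1,1)$. ∎

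This formula resembles Zariski's count of the generators of an integrally closed ideal in two variables (cf. [HS, Chapter 14]).

**Theorem 5.4 (Supported and unsupported vectors).** We have $\Lambda>0$ if and only if the model is non-degenerate. In that case, the following hold almost surely.

1. For every $w\in\mathbb Z^d_{>0}$, the number of vectors in $Y_N$ that minimize $\langle w,\cdot\rangle$ is $\Theta(N^{K-2})$, with constants depending on $w$. The limit shape has a facet with normal $w$.
2. The number of unsupported vectors in $Y_N$ is $\Theta(N^{K-2})$.

*Proof.* In a degenerate model, $B$ is an orthant of dimension at least two, so $\Lambda=0$. Let the model be non-degenerate. Both upper bounds follow from (1).

1) Choose linearly independent $v_1,\dots,v_{d-1}\in\mathbb Z^d$ orthogonal to $w$, and choose $\varepsilon$ such that Theorem 4.5 applies to all of them. Let $y\in Z_N$ be any minimizer of $\langle w,\cdot\rangle$, with $N$ large. We claim that $y+\operatorname{span}(v_1,\dots,v_i)$ contains at least $(\varepsilon N)^i$ minimizers. Indeed, the progression through $y$ with difference $v_i$ consists of minimizers, and the claim for $i-1$ applied to its terms gives disjoint sets.

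So there are at least $(\varepsilon N)^{d-1}$ minimizers. They are non-dominated because $w$ is strictly positive, and hence $\Lambda>0$. By Theorem 5.2, the limit measure gives positive mass to the face $B\cap\{\langle w,\cdot\rangle=\mu(w)\}$. This face therefore has dimension $d-1$.

2) Take $w=(2,3,\dots,3)$ and $v=e_2-e_1$, so that $\langle w,v\rangle=1$. If $y$ is a minimizer, then $y-v\notin Z_N$. For large $N$, Theorem 4.5 thus forces $y+v\in Z_N$. Any other lattice point below $y+v$ costs at most $T_N(w)+1-2$, so $y+v\in Y_N$.

Let $\Phi$ be the convex hull of the minimizers. The orthogonal projection of $y+v$ onto the hyperplane of $\Phi$ is $y+v-w/\|w\|_2^2$. If this point lies in $\Phi$, then $y+v$ exceeds a convex combination of points of $Z_N$ in every coordinate, and so it is unsupported. Otherwise, $y$ is within distance $\sqrt2$ of the relative boundary of $\Phi$. As $\Phi$ is convex, of dimension $d-1$ and of diameter $\mathcal O(N)$, this happens for only $\mathcal O(N^{d-2})$ lattice points. Part 1 completes the proof. ∎

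## 6 Consequences for the Test Instances

The experiments in [SDF+] use two families of graphs. The algorithm tested there includes a pruning rule, Modification 1, which discards a label at an intermediate node when another label of the same length dominates it. Call a path vector *length-efficient* if no other path vector with the same ends and the same length dominates it. The rule keeps all length-efficient vectors.

### 6.1 Random Acyclic Graphs

We read the first family as follows. The nodes are $1,\dots,n$, with $s=1$ and $t=n$. Each arc $(i,j)$ with $i<j$ is present independently with a fixed probability $q\in(0,1)$, and levels are drawn as before.

**Theorem 6.1 (Random acyclic graphs).** With probability tending to $1$ as $n\to\infty$, some $s$-$t$-path uses only level $1$, while the number of length-efficient $s$-$t$-path vectors is $\Theta(n^{K-1})$.

*Proof.* The probability that no $s$-$t$-path consists of two arcs of level $1$ is $(1-q^2p_1^2)^{n-2}$. For each length, the length-efficient tail vectors form an antichain in $\{0,\dots,n-1\}^d$. This gives the upper bound $n\cdot n^{d-1}$.

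For the lower bound, extend the graph to the node set $\mathbb Z$. Following [ABBJ], call a node a *post* if it is reachable from all earlier nodes and reaches all later ones. For $2\le k\le K$, let $H_k$ consist of two internally disjoint paths with common ends. One has $2K-k$ arcs of level $1$, and the other has $2K-1$ arcs of level $k$.

A given interval of the right size induces $H_k$ with positive probability. Independently of this, with probability $\prod_{j\ge1}(1-(1-q)^j)^2>0$, all earlier nodes reach its first node and its last node reaches all later nodes. Its ends are then posts, and its inner nodes are not. Two such intervals therefore share no arc. By the ergodic theorem, $\{1,\dots,n\}$ contains linearly many of them for each $k$, with probability tending to $1$.

Give level $k$ the reward $2K-k$. An $s$-$t$-path of maximum reward is length-efficient. It visits every post between $s$ and $t$, since an arc that jumps over a post can be replaced by at least two arcs, and any two arcs earn more than one. Both branches of $H_k$ earn the same reward, so the path may use either branch in each of our intervals. The resulting changes of the level frequencies are linearly independent for $k=2,\dots,K$. This yields $\Omega(n^{K-1})$ different vectors. ∎

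### 6.2 Acyclic Grid Graphs

Let $p_c$ be the critical probability of oriented bond percolation on $\mathbb Z^2$. Call an arc *open* if it has level $1$. Let $\chi_L$ be the expected number of nodes with coordinate sum $L$ that are reached from the origin by an open path. We use the known fact that $\chi_L\to0$ if $p_1<p_c$ ([Du], [AB]).

**Theorem 6.2 (Threshold).** If $p_1<p_c$, and in particular if $p_1<1/2$, then $\Lambda>0$. If $a=b$ and $p_1\ge p_c$, then $\Lambda=0$.

*Proof.* By Theorem 5.4, we must decide whether $\mu(e_1)>0$.

In the first case, fix $L$ with $\chi_L<1$. For $p_1<1/2$, one can take $L=1$. Let $k=\lfloor\ell/L\rfloor$. A path with at most $\delta k$ non-open arcs is open outside some $\lfloor\delta k\rfloor$ of its $k$ blocks of length $L$. Summing over the choice of these blocks and over all cut points, we see that such a path exists with probability at most
$$\binom{k}{\lfloor\delta k\rfloor}(L+1)^{\delta k}\chi_L^{(1-\delta)k}.$$
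This tends to $0$ for small $\delta>0$, so $\mu(e_1)>0$.

In the second case, $\chi_L\ge1$ for all $L$. Otherwise, continuity would give $\chi_L<1$ at some parameter above $p_c$, and $\chi_{kL}\le\chi_L^k$ would rule out percolation there. Take $L=aN$. Some node $(x_1,x_2)$ with $x_1+x_2=L$ is then reached with probability at least $1/(L+1)$. The remaining displacement to $t$ is $(x_2,x_1)$. By symmetry and independence, $\mathbb P(T_N(e_1)=0)\ge(L+1)^{-2}$. In view of (2), this forces $\mu(e_1)=0$. ∎

### 6.3 Comparison

Let the levels be uniform, with $K\ge3$ fixed. A square grid with $n$ nodes almost surely has $(\Lambda+o(1))\,n^{(K-2)/2}$ non-dominated vectors, where $\Lambda>0$ is the constant for $a=b=1$. This is far below the general bound $\mathcal O(n^K)$, but within a constant factor of the maximum over all level assignments on that grid.

In a random acyclic graph, the pruning rule keeps order $n^{K-1}$ labels at node $n-1$ alone, with high probability. Yet a path of level $1$ arcs dominates every path in the order of [SDF+], so the output contains only vectors $(1,\dots,1)$. These label counts are consistent with the much longer running times reported for that family, although it is the grids that have the rich non-dominated sets.

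## 7 Conclusion

For a fixed number $K\ge3$ of independent, identically distributed levels with full support, we have proved a strong law of large numbers for the number of ordinally non-dominated path vectors in grids of fixed aspect ratio. The limiting density of these vectors on the boundary of the limit shape is the smallest coordinate of the normal. In the non-degenerate case, supported and unsupported vectors each make up a positive proportion.

The constant $\Lambda$ is expressed through the time constants $\mu(w)$, for which we have no closed form. It remains open whether the proportion of supported vectors converges, how $|Y_N|$ fluctuates, and how fast $|Y_N|$ grows on square grids at $p_1=p_c$.

## References

[AB] M. Aizenman, D. J. Barsky. Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108, 1987.

[ABBJ] N. Alon, B. Bollobás, G. Brightwell, S. Janson. Linear extensions of a random partial order. *Ann. Appl. Probab.* 4, 1994.

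[AV] E. D. Andjel, M. E. Vares. First passage percolation and escape strategies. *Random Structures Algorithms* 47, 2015.

[Ba] E. Bates. Empirical measures, geodesic lengths, and a variational formula in first-passage percolation. arXiv:2006.12580.

[BGRR] T. Brunsch, N. Goyal, L. Rademacher, H. Röglin. Lower bounds for the average and smoothed number of Pareto-optima. *Theory Comput.* 10, 2014.

[BK] J. van den Berg, H. Kesten. Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.* 3, 1993.

[BV] R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. System Sci.* 69, 2004.

[DKN+] H. Duminil-Copin, H. Kesten, F. Nazarov, Y. Peres, V. Sidoravicius. On the number of maximal paths in directed last-passage percolation. arXiv:1801.05777.

[Du] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* 12, 1984.

[HS] C. Huneke, I. Swanson. *Integral Closure of Ideals, Rings, and Modules.* Cambridge University Press, 2006.

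[Ja] A. Jacquet. Geodesics in first-passage percolation cross any pattern. arXiv:2204.02021.

[KRS] A. Krishnan, F. Rassoul-Agha, T. Seppäläinen. Geodesic length and shifted weights in first-passage percolation. arXiv:2101.12324.

[KSS] K. Klamroth, M. Stiglmayr, J. Sudhoff. Ordinal optimization through multi-objective reformulation. *European J. Oper. Res.* 311, 2023.

[Mc] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[MO] A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.* 41, 2012.

[SDF+] L. E. Schäfer, T. Dietz, N. Fröhlich, S. Ruzika, J. R. Figueira. Shortest paths with ordinal weights. arXiv:1808.09410.
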